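# Kernel Contrastive Learning without Clusters: Exact Minimizers under a Homogeneous Similarity Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Contrastive Learning (KCL) has been explained as a mechanism that separates the clusters of a statistical similarity function. We study what it learns when this function singles out no clusters, namely for rotation-invariant augmentations on the unit sphere of $\mathbb R^p$. For a large class of kernels, including the Gaussian kernel at every bandwidth, we prove that the global minimizers over all measurable encoders are exactly the isometries when the weight $\lambda$ of the negative pairs lies in a window $C\le\lambda\le p/C$. Neither end of the window can be removed. In particular, for weights up to an exponential in the inverse squared bandwidth, Gaussian KCL prefers artificial clusters to every encoder that respects the symmetry. For the quadratic kernel we find all minimizers in closed form, together with the exact weight at which they cease to be optimal. Our main tool is a dimension-free inequality for tensor powers. It shows that an encoder with small covariance can almost never raise the cosine similarity of a positive pair.

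## 1 Introduction

Waida et al. (2023) analyze contrastive learning through a loss that rewards a kernel on positive pairs and penalizes the same kernel, with weight $\lambda$, on independent pairs. They assume that the data are covered by sets on which a similarity function exceeds a threshold. They then bound a combination of the spread and the separation of these sets by the loss. The influence of the kernel is left for future work.

Their assumption does not require the clusters to be distinguished in any way. On a sphere with rotation-invariant augmentations, every sufficiently fine cover qualifies, and so does every rotation of that cover. An encoder could choose one cover and contract its members, or it could ignore them all. This leads to our question: *When the similarity structure singles out no clusters, does KCL learn the structure itself, or does it invent clusters?*

For the linear kernel, the question is an eigenvalue problem. A nonlinear kernel can reward an encoder for aligning a few positive pairs perfectly and abandoning the others, which is what a hash function does. We show that this strategy beats the faithful one in a wide range of weights, and that at larger weights the faithful encoder is exactly optimal.

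### 1.1 Contributions

1. We bound every moment of the cosine similarity of a positive pair, uniformly in the input and output dimensions (Section 4.1).
2. We prove that the minimizers of KCL are exactly the isometries in a window of weights, and that the excess loss controls the distance to an isometry (Section 4.2). The kernel need not match the augmentation, and the output dimension can be arbitrarily large.
3. We show that the upper end of the window has the right order, and that for the Gaussian kernel the lower end must be exponentially large (Section 4.3).
4. We solve KCL with the quadratic kernel up to a sharp critical weight. Its minimizers are affine up to signs and are never isometries (Section 4.4).

### 1.2 Related Work

Kernel objectives for self-supervised learning were proposed by Li et al. (2021). Koromilas et al. (2024, Proposition 6.2) identify the population minimizers of KCL when some encoder is both perfectly aligned and uniformly distributed, in the sense of Wang and Isola (2020). In our examples only constant encoders are perfectly aligned, so that result does not apply.

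The spherical model comes from Zimmermann et al. (2021). They prove that InfoNCE recovers the latent variable when positive pairs follow a von Mises–Fisher law that the model can match. Klindt et al. (2026) prove exact and stable recovery of Gaussian latent variables by a Hermite expansion, for the squared-distance alignment loss under a constraint on the output distribution. In these two results, and in the alignment bound of Betser et al. (2026), the positive term is linear in the inner product of the features. To our knowledge, the minimizers of KCL with a nonlinear kernel have not been determined in these models.

## 2 Preliminaries

### 2.1 Problem Setup

Let $p\ge3$, and let a raw point $\bar x$ be uniform on $\mathbb S^{p-1}$. Two views are drawn independently from a density $a(x|\bar x)$, taken with respect to the uniform probability measure. We assume that this density depends only on $x^\top\bar x$. The views then have uniform marginals, and their joint density $w(x,x')$ is a function of
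$$t=x^\top x'.$$
The similarity function of Waida et al. is $\mathrm{sim}(x,x';\lambda)=w(x,x')-\lambda$. We write $\mathbb E_+$ for the expectation over positive pairs and $\mathbb E_-$ for that over independent pairs. We write $\mathbb E_t$ for the expectation over uniformly random pairs with inner product $t$.

An *encoder* is any measurable map $f:\mathbb S^{p-1}\to\mathbb S^{d-1}$. Our results therefore also apply when $x$ is latent and is observed through an unknown Borel injection. Put
$$\phi=\phi_f(x,x')=f(x)^\top f(x'),\qquad \Sigma_f=\mathbb E[f(x)f(x)^\top].$$
An *isometry* is an encoder equal almost everywhere to $x\mapsto Ux$ with $U^\top U=I_p$. We use $|\cdot|$ for Euclidean norms and $\|\cdot\|_q$ for $L^q$ norms.

### 2.2 Kernels and the Loss

For a kernel $k(z,z')=\psi(z^\top z')$, the kernel contrastive loss is
$$L_{\rm KCL}(f;\lambda)=-\mathbb E_+\psi(\phi)+\lambda\,\mathbb E_-\psi(\phi).$$
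All isometries have the same loss, which we denote by $L_{\rm iso}(\lambda)$.

**Assumption 1.** We have $\psi(t)=\sum_{m\ge0}\psi_mt^m$, where $\psi_m\ge0$, $\sum_m m^2\psi_m<\infty$, and $\psi_1,\psi_2>0$.

Nonnegative coefficients characterize the continuous kernels of this form that are positive definite in every dimension (Schoenberg, 1942). The Gaussian kernel $\exp(-|z-z'|^2/\sigma^2)$ satisfies Assumption 1, with $\psi(t)=e^{-\beta(1-t)}$ and $\beta=2/\sigma^2$. The quadratic kernel has $\psi_1=0$ and is treated separately.

## 3 A Formulation Based on Homogeneous Similarity

### 3.1 Key Ingredient: The Spectrum of the Similarity Function

Let $P_j$ be the Gegenbauer polynomials of $\mathbb S^{p-1}$, normalized by $P_j(1)=1$. Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. For a vector-valued function $G$, put $W_j(G)=\|\Pi_jG\|_2^2$. The Funk–Hecke formula gives
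$$\mathbb E_t\langle G(x),G'(x')\rangle=\sum_{j\ge0}\langle\Pi_jG,\Pi_jG'\rangle_{L^2}\,P_j(t).\tag{1}$$

The eigenvalues of $w$ are $\tau_j=\mathbb E_+P_j(t)$. They are the squares of the eigenvalues of $a$, so they lie in $[0,1]$. By (1),
$$\mathbb E_+\phi^m=\sum_j\tau_jW_j(f^{\otimes m}).\tag{2}$$
A nonlinear kernel thus involves the spectra of the tensor powers of $f$, which the spectrum of $f$ does not determine.

### 3.2 Formulation and Example

**Assumption 2.** For some $\eta>0$, we have $\tau_1-\tau_2\ge\eta$ and $\tau_2\ge\tau_3\ge\cdots$.

**Example 1.** Fix $\rho\in(0,1)$, and let $a$ be the heat kernel at time $\log(1/\rho)/(2(p-1))$. Then
$$\tau_j=\rho^{\,j(j+p-2)/(p-1)}\le\rho^j,$$
so Assumption 2 holds with $\eta=\rho(1-\rho)$ in every dimension. As $p\to\infty$, we have $\mathbb E_+t=\rho$ and $\mathbb E_+t^2\to\rho^2$. The inner product of a positive pair therefore tends to $\rho$ in probability.

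In this example $w$ is continuous. Whenever $\lambda<w(x,x)$, every finite cover by sufficiently small caps satisfies the cluster assumption of Waida et al. (2023, Assumption 2) with a positive threshold.

## 4 Theoretical Results

### 4.1 An Alignment Inequality for All Moments

We first limit what an encoder can gain by treating positive pairs unequally.

**Theorem 1.** *For every $m\ge1$ there are $C_m,c_m>0$ such that, for all $p$, $d$ and every encoder $f$,*
$$\sum_{j<m}W_j(f^{\otimes m})\le C_m\|\Sigma_f\|_{\rm op}^{c_m}.$$
*Under Assumption 2, it follows that $\mathbb E_+\phi^m\le\tau_m+C_m\|\Sigma_f\|_{\rm op}^{c_m}$.*

**Corollary 1.** *In Example 1, for every $\varepsilon>0$,*
$$\mathbb P\big(|f(x)^\top f(x^+)|\ge\rho+\varepsilon\big)\to0\quad\text{as }\|\Sigma_f\|_{\rm op}\to0,$$
*uniformly in $p$, $d$ and $f$.*

The proofs are in Appendix B. The identity map, with $p\to\infty$, shows that $\rho$ cannot be lowered.

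#### 4.1.1 Comparison to Related Work

The case $m=1$ is the maximal correlation bound used by Betser et al. (2026, Proposition 1). That bound still allows $\phi=1$ with probability $\rho$ and $\phi=0$ otherwise, which a strictly convex kernel would prefer to the identity. Corollary 1 excludes such behavior.

When $f$ takes values in an orthonormal basis, Theorem 1 follows from the classical level-$j$ inequalities (O'Donnell, 2014). For general $f$, the weight at degree $m$ can be close to one, so the restriction $j<m$ is necessary.

### 4.2 Exact Recovery of the Similarity Structure

Our main result identifies the minimizers.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C$, depending only on $\psi$ and $\eta$, with the following property. If $d\ge p$ and*
$$C\le\lambda\le p/C,$$
*then every encoder satisfies*
$$\min_{U^\top U=I_p}\mathbb E|f(x)-Ux|^2\le\frac{Cp}{\lambda}\big(L_{\rm KCL}(f;\lambda)-L_{\rm iso}(\lambda)\big).$$
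*In particular, the global minimizers are exactly the isometries.*

The proof is in Appendix C. Inside the window, the minimizers do not depend on the kernel, the weight or the augmentation law. They preserve all distances, so they contract no cluster. They also use only $p$ of the $d$ available dimensions.

#### 4.2.1 Comparison to Related Work

Zimmermann et al. (2021) write their loss as a cross-entropy and use the case in which the model equals the true conditional law. Theorem 2 needs no such agreement between $\psi$ and $w$.

Our treatment of the linear part of $\psi$ is the spherical version of the spectral argument in Klindt et al. (2026). Their theorems take $d=p$ and constrain the output distribution, whereas we do neither. The new step is to show that all higher powers together cannot repay the loss in the linear part.

### 4.3 Outside the Window

Call an encoder *homogeneous* if $\phi_f(x,x')$ is almost everywhere a function of $x^\top x'$. This class contains the isometries, the constants, and every encoder whose learned similarity is a function of $\mathrm{sim}(x,x';\lambda)$.

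**Theorem 3.**

*(i) Suppose that Assumption 1 holds, $p\ge\psi''(1)/\psi_2$ and $d\ge p(p+3)/2$. If $\lambda>2p\,\psi'(1)/\psi_2$, then no isometry is a minimizer.*

*(ii) Consider Example 1 with $\psi(t)=e^{-\beta(1-t)}$, and fix $\kappa\in(0,2\rho)$. There is $\lambda_0=\lambda_0(\rho,\kappa)$ with the following property. If*
$$\lambda_0\le\lambda\le e^{\kappa\beta},$$
*then for all sufficiently large $p$ and all $d\ge p$, some encoder with finitely many values has loss strictly below the infimum over homogeneous encoders.*

The proof is in Appendix D. For the Gaussian kernel, the constant in Theorem 2 must therefore be at least $\exp((4\rho-o(1))/\sigma^2)$ as $\sigma\to0$. For a narrow kernel in high dimension, increasing $\lambda$ first makes artificial clusters better than every homogeneous encoder. It then makes the isometries exactly optimal, and finally favors a nonlinear distortion.

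#### 4.3.1 Comparison to Related Work

The encoder in (ii) records which of $q$ coordinates is largest. This is the rounding of Frieze and Jerrum (1997). Its collision exponent $(1-\rho)/(1+\rho)$ is also familiar from locality-sensitive hashing (Andoni et al., 2015). What we add is the comparison with all homogeneous encoders under the KCL loss.

### 4.4 The Quadratic Kernel

For $\psi(t)=t^2$ everything is explicit. Put $\Delta_j=\tau_j-\tau_{j+1}$, and define
$$s=\frac1p+\frac{(p-1)\Delta_1}{p(\lambda-1+\tau_1)},\qquad f_s(x)=\frac{(\sqrt s,\,x)}{\sqrt{1+s}}\in\mathbb S^{p}.$$
The critical weight is
$$\lambda_*=1-\tau_1+\frac{D+\sqrt{D^2+4(p-1)\Delta_1^2}}2,\qquad D=\frac{p^2\Delta_2+4\Delta_1}{p+2}.$$

**Theorem 4.** *Let $\psi(t)=t^2$ and $p\ge17$, and suppose that Assumption 2 holds.*

*(i) If $1-\tau_2<\lambda<\lambda_*$ and $d\ge p+1$, the global minimizers are exactly the encoders*
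$$f(x)=\epsilon(x)\,Uf_s(x)\quad\text{a.e.},$$
*where $U^\top U=I_{p+1}$ and $\epsilon$ is a measurable function with values in $\{\pm1\}$.*

*(ii) If $\lambda>\lambda_*$ and $d\ge p(p+3)/2$, these encoders are not minimizers.*

The proof is in Appendix E. In Example 1, part (i) covers every $\lambda\in[1,\lambda_*)$, and $\lambda_*\sim\rho^2(1-\rho)p$. Throughout this range the quadratic kernel has no regime of artificial clusters.

#### 4.4.1 Comparison to Related Work

The lower bound on the loss uses the linear programming method of Delsarte et al. (1977), in the quadrature form of Levenshtein (1992). We apply it to the learned kernel averaged over rotations. The signs are resolved by triple products, as in Bargmann's (1964) treatment of Wigner's theorem.

## 5 Conclusion and Discussion

Whether KCL learns a homogeneous similarity structure depends on both the kernel and the weight. The quadratic kernel recovers it, up to an affine map and signs, for all weights from one to an explicit critical value. The Gaussian kernel recovers it exactly in a window, and at small bandwidth it prefers artificial clusters below that window.

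Our results concern the population loss, unrestricted encoders and exact rotation invariance. We have not optimized the constant in Theorem 2, and we do not claim that the Gaussian hyperparameters used by Waida et al. fall inside the window. Theorem 3(ii) does not identify the minimizers in its regime. We also do not know whether $4\rho/\sigma^2$ is the exact exponent of the lower end of the window.

## Appendix A. Useful Results on Spherical Harmonics

For $R=\sum_jR_jP_j$, write $[R]_j=R_j$. We use the following standard facts; see Dai and Xu (2013) for background.

**(S1) Recurrence.** We have
$$tP_j=\frac{j+p-2}{2j+p-2}P_{j+1}+\frac{j}{2j+p-2}P_{j-1}.$$
In particular, $P_1=t$, $P_2=\frac{pt^2-1}{p-1}$ and $P_3=\frac{(p+2)t^3-3t}{p-1}$.

For fixed $i$ and $l$, the polynomial $t^lP_i$ is therefore a convex combination of the $P_j$, with weight $1-O(1/p)$ on $P_{i+l}$. Expanding in monomials shows that a polynomial $R$ of degree at most $m$ satisfies $|[R]_j|\le C_m\sup_{[-1,1]}|R|$, uniformly in $p$.

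**(S2) Laplace's formula.** If $z$ is uniform on $\mathbb S^{p-2}$, then $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,z_1)^j$.

**(S3) Hypercontractivity (Beckner, 1992).** A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_q\le(q-1)^{j/2}\|Y\|_2$ for $q\ge2$. Minkowski's inequality extends this to vector-valued $Y$. By duality, $\|\Pi_jG\|_2\le3^{j/2}\|G\|_{4/3}$.

**(S4) Positive definiteness.** Each $P_j(x^\top x')$ is a positive definite kernel. Every product of the $P_j$ therefore has nonnegative mean under $\mathbb E_-$.

The map $Y(x)=\sqrt{p/(p-1)}\,(xx^\top-I/p)$ satisfies $\langle Y(x),Y(x')\rangle=P_2(t)$. Its values lie in a space of dimension $(p-1)(p+2)/2$.

## Appendix B. Proofs in Section 4.1

### B.1 A Lemma in Gaussian Space

In this subsection $x$ is a standard Gaussian vector, and $H_j$ is the projection onto Hermite degree $j$. If $x$ and $x_t$ have correlation $t\in[-1,1]$, Mehler's formula gives
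$$\mathbb E\langle G(x),G(x_t)\rangle=\sum_jt^j\|H_jG\|_2^2.$$

Call a map $f$ into a Euclidean space *$\varepsilon$-diffuse* if $|f|\le1$ and $\mathbb E ff^\top\preceq\varepsilon I$. Define
$$\omega_j(\varepsilon)=\sup\|H_j(f_0\otimes\cdots\otimes f_j\otimes g)\|_2.$$
The supremum runs over all finite dimensions, all $\varepsilon$-diffuse maps $f_0,\dots,f_j$, and all vector-valued $g$ with $|g|\le1$.

**Lemma 1.** *For every $j\ge0$ there are $C_j,c_j>0$ such that $\omega_j(\varepsilon)\le C_j\varepsilon^{c_j}$ for $0<\varepsilon\le1$.*

*Proof.* Let $f$ be $\varepsilon$-diffuse, and put $\Phi(t)=\mathbb E\langle f(x),f(x_t)\rangle^2$. Mehler's formula for $f\otimes f$ shows that $\Phi$ is a power series with nonnegative coefficients of sum at most one. Its constant term is $\|\mathbb E ff^\top\|_F^2\le\varepsilon$. Since $\Phi(-t)\ge0$,
$$\Phi(t)\le\Phi(t)+\Phi(-t)\le2(\varepsilon+t^2).\tag{3}$$

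*The case $j=0$.* For independent $x$ and $x'$,
$$|\mathbb E f_0\otimes g|^2\le\mathbb E|\langle f_0(x),f_0(x')\rangle|\le\sqrt\varepsilon.$$

*The case $j=1$.* Let $G=f_0\otimes f_1\otimes g$ and $0<t\le1$. The Cauchy–Schwarz inequality and (3) give
$$t\|H_1G\|_2^2\le\mathbb E\langle G(x),G(x_t)\rangle\le2(\varepsilon+t^2).$$
Taking $t=\sqrt\varepsilon$ yields $\omega_1(\varepsilon)\le2\varepsilon^{1/4}$.

*The inductive step.* Let $j\ge2$ and $G=f_0\otimes\cdots\otimes f_j\otimes g$. Write $x=(y+z)/\sqrt2$ with $y$ and $z$ independent standard Gaussian vectors. Correlations $t_1$ in $y$ and $t_2$ in $z$ produce the correlation $(t_1+t_2)/2$ in $x$. Comparing the coefficients of $t_1^{j-1}t_2$ in Mehler's formula gives
$$\|H^y_{j-1}H^z_1G\|_2^2=j2^{-j}\|H_jG\|_2^2.\tag{4}$$

Fix $\theta\in[\varepsilon,1]$. The matrix $S_l(y)=\mathbb E_zf_lf_l^\top$ has trace at most one, so at most $N=\lfloor1/\theta\rfloor$ of its eigenvalues exceed $\theta$. Choose the corresponding orthonormal eigenvectors measurably, and pad the list with zeros to obtain $v_{l,1}(y),\dots,v_{l,N}(y)$. Let $V_l=\sum_iv_{l,i}v_{l,i}^\top$. These maps have two properties.

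- Since $v_{l,i}v_{l,i}^\top\preceq S_l/\theta$, each $v_{l,i}$ is $(\varepsilon/\theta)$-diffuse as a function of $y$.
- For each fixed $y$, the map $(I-V_l)f_l$ is $\theta$-diffuse as a function of $z$.

Substitute $f_l=V_lf_l+(I-V_l)f_l$ and expand $G$ into $2^{j+1}$ terms. We bound the norm of each term after applying $H^y_{j-1}H^z_1$. Reordering tensor factors does not affect these norms.

Suppose that a term has at least two factors $(I-V_l)f_l$. For each $y$, its image under $H_1^z$ has $L^2(z)$ norm at most $\omega_1(\theta)$. As $H_{j-1}^y$ is a contraction, the term contributes at most $\omega_1(\theta)$.

Every other term has at least $j$ factors $V_lf_l=\sum_i\langle v_{l,i},f_l\rangle v_{l,i}$. It is therefore a sum of $N^j$ functions
$$v^{(1)}(y)\otimes\cdots\otimes v^{(j)}(y)\otimes g'(y,z),\qquad|g'|\le1,$$
in which every $v^{(i)}$ is $(\varepsilon/\theta)$-diffuse. The operator $H_1^z$ acts only on $g'$. We identify $H_1^zg'$ isometrically with $\mathbb E_z[z\otimes g']$, a function of $y$ whose norm is at most one by Bessel's inequality. Each of the $N^j$ functions thus contributes at most $\omega_{j-1}(\varepsilon/\theta)$.

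By (4),
$$\sqrt{j2^{-j}}\,\omega_j(\varepsilon)\le2^{j+1}\big(\omega_1(\theta)+\theta^{-j}\omega_{j-1}(\varepsilon/\theta)\big).$$
With $\theta=\varepsilon^{c_{j-1}/(2(j+c_{j-1}))}$, both terms are bounded by constant multiples of positive powers of $\varepsilon$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Let $G=f^{\otimes m}$ and $j<m$. On Gaussian space, define
$$\widetilde G(x)=G(x/|x|),\qquad Z(x)=|x|^j(\Pi_jG)(x/|x|).$$
The function $Z$ is a homogeneous harmonic polynomial, so it has Hermite degree exactly $j$. Independence of $|x|$ and $x/|x|$ gives
$$\mathbb E\langle\widetilde G,Z\rangle=\mathbb E|x|^j\,W_j(G),\qquad\|Z\|_2^2=\mathbb E|x|^{2j}\,W_j(G).$$
By the Cauchy–Schwarz inequality,
$$W_j(G)\le\frac{\mathbb E|x|^{2j}}{(\mathbb E|x|^j)^2}\,\|H_j\widetilde G\|_2^2.$$
The ratio is finite for every $p$ and tends to one as $p\to\infty$, so it is bounded in terms of $j$.

The function $\widetilde G$ has $m\ge j+1$ factors, each $\|\Sigma_f\|_{\rm op}$-diffuse. Lemma 1 proves the first claim of Theorem 1. The second follows from (2), because $\tau_j\le\tau_m$ for $j\ge m$.

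For even $m$, Markov's inequality bounds the probability in Corollary 1 by
$$\frac{\rho^m+C_m\|\Sigma_f\|_{\rm op}^{c_m}}{(\rho+\varepsilon)^m}.$$
Let $\|\Sigma_f\|_{\rm op}\to0$, and then let $m\to\infty$. ∎

## Appendix C. Proof in Section 4.2

### C.1 Notation and Elementary Estimates

Write $f(x)=Ax+r(x)$, where $Ax=\Pi_1f(x)$. Put
$$h=\|r\|_2,\quad\alpha=1-h^2,\quad B=A^\top A-\alpha I,\quad\xi=\frac{\|B\|_F}{p},\quad\mu=|\mathbb Ef|.$$
Since $\mathbb E|Ax|^2=\alpha$, we have $\operatorname{tr}B=0$ and $\|AA^\top/p\|_F^2=\alpha^2/p+\xi^2$. The matrix $AA^\top/p$ has trace at most one, so $\xi\le1$.

As $\Sigma_f=AA^\top/p+\mathbb Err^\top$ is a sum of positive semidefinite matrices,
$$\mathfrak u:=\mu^2+\big(\|\Sigma_f\|_F^2-\alpha^2/p\big)\ge\mu^2+\xi^2.\tag{5}$$
Thus $h$ measures how nonlinear $f$ is, and $\mathfrak u$ measures how far it is from being centered and isotropic.

Let $b=b(x,x')=x^\top Bx'$, so that $\langle Ax,Ax'\rangle=\alpha t+b$. For every $t\in[-1,1]$ and $q\ge2$,
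$$\mathbb E_tb=0,\qquad(\mathbb E_t|b|^q)^{1/q}\le C_q\xi.\tag{6}$$
Indeed, $b=\frac{1+t}2y^\top By-\frac{1-t}2z^\top Bz$, where $y$ and $z$ are the directions of $x+x'$ and $x-x'$. Each direction is uniform, and at $t=\pm1$ only one term is present. The harmonic $y^\top By$ has second moment $2\|B\|_F^2/(p(p+2))$, so (S3) gives (6).

Let $M(x)=1+|Ax|$. Then $|r|\le M$. Since $|Ax|^2=\alpha+b(x,x)$, each moment of $M$ is bounded uniformly in $p$, $d$ and $f$. Moreover, for $q\ge0$,
$$\mathbb E\,|r|^2M^q\le C_q(h^2+\xi^2).\tag{7}$$
To see this, note that the integrand is at most $3^q|r|^2$ on $\{|Ax|\le2\}$. On the complement we have $b(x,x)\ge3$, so $M\le b(x,x)$ and (6) applies.

### C.2 Useful Lemmas for the Proof of Theorem 2

Write $W_j^*=W_j(x^{\otimes m})=[t^m]_j$.

**Lemma 2.** *For $m\ge2$ and $j<m$,*
$$W_j(f^{\otimes m})\le W_j^*+C_m\Big(\mu^2+\xi^2+\xi h+\big(p^{-1/2}+\xi^{1/2}+h^{1/2}\big)h^2\Big).$$

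*Proof.* Implied constants depend only on $m$. Write $f^{\otimes m}=G_0+G_1+G_2$, collecting the terms with no factor $r$, exactly one, and at least two. Then
$$W_j(f^{\otimes m})\le W_j(G_0)+2\langle\Pi_jG_0,G_1\rangle+2\langle\Pi_jG_0,G_2\rangle+2W_j(G_1)+2W_j(G_2).$$
We estimate the five terms in order. In (a)–(d), formula (1) expresses the term as a coefficient of a polynomial in $t$ of degree at most $3m$. By (S1), a uniform error bound on that polynomial also bounds the error in its coefficients.

(a) By (6), $\mathbb E_t(\alpha t+b)^m=\alpha^mt^m+O(\xi^2)$. Hence $W_j(G_0)\le W_j^*+O(\xi^2)$.

(b) We have
$$\mathbb E_t\langle G_0(x),G_1(x')\rangle=m\,\mathbb E_t\big[(\alpha t+b)^{m-1}\langle Ax,r(x')\rangle\big].$$
The term without $b$ vanishes by (1), since $\Pi_1r=0$. The others are $O(\xi h)$ by Hölder's inequality and (6). Thus $\langle\Pi_jG_0,G_1\rangle=O(\xi h)$.

(c) Put $\zeta=\|A\|_{\rm op}/\sqrt p$. Then $\zeta\le1$ and $\zeta^2\le1/p+\xi$. Given $x'$, write $x=tx'+\sqrt{1-t^2}\,z$, where $z$ is a uniform unit vector orthogonal to $x'$. For every fixed vector $v$, (S3) gives $\|\langle Az,v\rangle\|_{L^q(z)}\le C_q\zeta|v|$. Expanding the product and using Hölder's inequality, we obtain
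$$\mathbb E_z\prod_{i=1}^m\langle Ax,v_i\rangle=t^m\prod_{i=1}^m\langle Ax',v_i\rangle+O\Big(\zeta M(x')^m\prod_{i=1}^m|v_i|\Big).$$
Each term of $G_2(x')$ has the form $v_1\otimes\cdots\otimes v_m$, with $\prod_i|v_i|\le|r(x')|^2M(x')^{m-2}$. By (7),
$$\mathbb E_t\langle G_0(x),G_2(x')\rangle=\gamma t^m+O\big(\zeta(h^2+\xi^2)\big),$$
where $\gamma=O(h^2+\xi^2)$ does not depend on $t$. Since $[t^m]_j=O(1/p)$,
$$\langle\Pi_jG_0,G_2\rangle=O\big((p^{-1/2}+\xi^{1/2})(h^2+\xi^2)\big).$$

(d) We have $W_j(G_1)\le m^2W_j((Ax)^{\otimes(m-1)}\otimes r)$. Harmonics of $r$ of degree above $j+m-1$ do not contribute, so we may replace $r$ by $\tilde r=\sum_{i\le2m}\Pi_ir$. By (S3), $\|\tilde r\|_4=O(h)$. Therefore
$$\mathbb E_t\big[(\alpha t+b)^{m-1}\langle\tilde r(x),\tilde r(x')\rangle\big]=\alpha^{m-1}\sum_{i\le2m}W_i(r)\,t^{m-1}P_i(t)+O(\xi h^2).$$
Here $W_0(r)=\mu^2$ and $W_1(r)=0$. For $i\ge2$, we have $[t^{m-1}P_i]_j=O(1/p)$. Hence $W_j(G_1)=O(\mu^2+h^2/p+\xi h^2)$.

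(e) Since $|r|\le M$ and $M\ge1$, we have $|G_2|=O(|r|^{5/4}M^m)$. Apply (S3), and then Hölder's inequality with $\frac34=\frac58+\frac18$. This gives
$$W_j(G_2)\le3^j\|G_2\|_{4/3}^2=O(h^{5/2}).$$

Adding the five estimates proves the lemma. ∎

Lemma 2 is useful near the linear maps, and Theorem 1 is useful away from them. The next lemma combines the two.

**Lemma 3.** *For every $m\ge2$ and $\varepsilon>0$ there is $K=K(m,\varepsilon)$ such that, under Assumption 2 and for $p\ge K$, every encoder satisfies*
$$\mathbb E_+\phi^m\le\mathbb E_+t^m+\varepsilon h^2+K\mathfrak u.$$

*Proof.* Write $W_j=W_j(f^{\otimes m})$. Both $(W_j)$ and $(W_j^*)$ sum to one, and $W_j^*=0$ for $j>m$. By (2) and the monotonicity of $\tau_j$,
$$\mathbb E_+\phi^m-\mathbb E_+t^m=\sum_j(W_j-W_j^*)(\tau_j-\tau_m)\le\sum_{j<m}(W_j-W_j^*)_+.$$
As $\varepsilon$ is arbitrary, it suffices to prove $W_j\le W_j^*+\varepsilon h^2+K\mathfrak u$ for each $j<m$.

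Let $C_m$ serve in both Theorem 1 and Lemma 2. Choose $h_0\in(0,1)$ with $4C_m\sqrt{h_0}\le\varepsilon$. Then choose $u_0\in(0,h_0^2]$ with $C_m(2u_0)^{c_m/2}\le\varepsilon h_0^2$. Suppose that $p\ge1/u_0$. There are three cases.

- If $\mathfrak u\ge u_0$, then $W_j\le1\le\mathfrak u/u_0$.
- If $\mathfrak u<u_0$ and $h\ge h_0$, then $\|\Sigma_f\|_{\rm op}^2\le\mathfrak u+1/p\le2u_0$. Theorem 1 gives $W_j\le\varepsilon h^2$.
- If $\mathfrak u<u_0$ and $h<h_0$, then each of $p^{-1/2}$, $\xi^{1/2}$ and $h^{1/2}$ is at most $\sqrt{h_0}$. Also $\xi h\le\sqrt{h_0}\,h^2+\xi^2/\sqrt{h_0}$. Lemma 2 and (5) give the claim. ∎

We also need a cruder bound whose dependence on $m$ is explicit.

**Lemma 4.** *There is an absolute constant $C_0$ such that, for all $m\ge2$,*
$$\mathbb E_+\phi^m\le\mathbb E_+t^m+C_0m^2(h^2+\xi^2).$$

*Proof.* Taylor's theorem on $[-1,1]$ gives
$$\phi^m\le t^m+mt^{m-1}(\phi-t)+m^2(\phi-t)^2.$$
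By (1), $|\mathbb E_t(\phi-t)|=\big|\sum_{i\ne1}W_i(f)(P_i(t)-t)\big|\le2h^2$. Next,
$$\phi-t=-h^2t+b+\langle f(x),r(x')\rangle+\langle r(x),f(x')\rangle-\langle r(x),r(x')\rangle.$$
The last term has second moment at most $\mathbb E|r|^4\le\mathbb E|r|^2M^2$. Thus (6) and (7) give $\mathbb E_t(\phi-t)^2=O(h^2+\xi^2)$. Averaging over $t$ proves the lemma. ∎

**Lemma 5.** *Under Assumption 1, with $\psi_*=\min(\psi_1,\psi_2)$,*
$$\mathbb E_-\psi(\phi)-\mathbb E_-\psi(t)\ge\psi_*\mathfrak u-\psi'(1)h^2/p.$$

*Proof.* Put $D_m=\mathbb E_-\phi^m-\mathbb E_-t^m$. Then $D_1=\mu^2$ and
$$D_2=\|\Sigma_f\|_F^2-1/p\ge\big(\|\Sigma_f\|_F^2-\alpha^2/p\big)-2h^2/p.$$
For odd $m$, we have $D_m=|\mathbb Ef^{\otimes m}|^2\ge0$. For even $m$, Jensen's inequality given $t$, followed by (1) and (S4), yields
$$\mathbb E_-\phi^m\ge\mathbb E_-\Big(\sum_iW_i(f)P_i(t)\Big)^m\ge\alpha^m\,\mathbb E_-t^m.$$
For even $m\ge2$ we have $\mathbb E_-t^m\le1/p$, so $D_m\ge-mh^2/p$. Sum these bounds with the weights $\psi_m$. ∎

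### C.3 Proof of Theorem 2

For the linear term, (2) and Assumption 2 give
$$\mathbb E_+\phi\le\mu^2+\alpha\tau_1+h^2\tau_2\le\mathbb E_+t+\mathfrak u-\eta h^2.$$

Choose $N$ with $C_0\sum_{m>N}m^2\psi_m\le\psi_1\eta/4$. Use Lemma 4 for $m>N$. For $2\le m\le N$, use Lemma 3 with $\varepsilon=\psi_1\eta/(4\psi(1))$. We obtain a constant $K=K(\psi,\eta)$ such that, for $p\ge K$,
$$\mathbb E_+\psi(\phi)-\mathbb E_+\psi(t)\le-\tfrac12\psi_1\eta h^2+K\mathfrak u.$$
Together with Lemma 5, this gives
$$L_{\rm KCL}(f;\lambda)-L_{\rm iso}(\lambda)\ge\Big(\frac{\psi_1\eta}2-\frac{\lambda\psi'(1)}p\Big)h^2+(\lambda\psi_*-K)\mathfrak u.$$
If $C$ is large enough, then $C\le\lambda\le p/C$ implies $p\ge K$ and
$$L_{\rm KCL}(f;\lambda)-L_{\rm iso}(\lambda)\ge\tfrac14\psi_1\eta h^2+\tfrac12\lambda\psi_*\mathfrak u.\tag{8}$$

Since $d\ge p$, there is a polar decomposition $A=U(A^\top A)^{1/2}$ with $U^\top U=I_p$. Apply $|\sqrt y-1|\le|y-1|$ to the eigenvalues of $A^\top A$. Then
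$$\mathbb E|f(x)-Ux|^2\le h^2+\frac{\|A^\top A-I\|_F^2}{p}=h^2+h^4+p\xi^2\le\frac p\lambda(2h^2+\lambda\mathfrak u).$$
Combining this with (8), and enlarging $C$ if necessary, proves the theorem. ∎

## Appendix D. Proofs in Section 4.3

### D.1 Proof of Theorem 3(i)

With $Y$ as in (S4), consider the encoder $(\sqrt{1-\theta}\,x,\sqrt\theta\,Y(x))$. It has $\phi=t+\theta(P_2-t)$. Since $|\psi'|\le\psi'(1)$, the derivative of its loss at $\theta=0$ is at most
$$2\psi'(1)+\lambda\,\mathbb E_-[\psi'(t)P_2(t)]-\lambda\,\mathbb E_-[t\psi'(t)].$$

Odd moments of $t$ vanish under $\mathbb E_-$, so $\mathbb E_-[t\psi'(t)]\ge2\psi_2/p$. The identity $\mathbb E_-t^{2l+2}=\frac{2l+1}{p+2l}\mathbb E_-t^{2l}$ gives
$$\mathbb E_-[t^{2l}P_2]=\frac{2l}{p+2l}\,\mathbb E_-t^{2l}\le\frac{2l}{p^2}.$$
Hence $\mathbb E_-[\psi'P_2]\le\psi''(1)/p^2\le\psi_2/p$. The derivative is therefore at most $2\psi'(1)-\lambda\psi_2/p<0$. ∎

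### D.2 Proof of Theorem 3(ii)

Define the gain $\Gamma(f)=\lambda e^{-\beta}-L_{\rm KCL}(f;\lambda)$. We let $p\to\infty$ with $\lambda$ and $\beta$ fixed.

*Homogeneous encoders.* By (1), a homogeneous encoder has $\phi=\sum_jW_j(f)P_j(t)$ almost everywhere. In (S2), $z_1\to0$ in probability. The functions $\zeta\mapsto\zeta^j$ are bounded by one on the unit disc and are equicontinuous at $\rho$. Since $t\to\rho$ in probability for positive pairs, it follows that
$$\sup_j|P_j(t)-\rho^j|\to0\quad\text{in probability}.$$
Thus $\phi\le W_0(f)+(1-W_0(f))\rho$, up to an error that tends to zero in probability uniformly in $f$.

Put $y=e^{-\beta(1-W_0(f))}$. Then $\mathbb E_+\psi(\phi)\le y^{1-\rho}+o(1)$, while Jensen's inequality gives $\mathbb E_-\psi(\phi)\ge y$. Writing $y=e^{-\beta}+v$ with $v\ge0$, we obtain
$$\Gamma(f)\le e^{-\beta(1-\rho)}+v^{1-\rho}-\lambda v+o(1).$$
The difference $v^{1-\rho}-\lambda v$ is positive only if $v<\lambda^{-1/\rho}$. Using also $\lambda\le e^{\kappa\beta}$, we find
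$$\limsup_{p\to\infty}\ \sup_{f\text{ homogeneous}}\Gamma(f)\le\lambda^{-(1-\rho)/\kappa}+\lambda^{-(1-\rho)/\rho}.\tag{9}$$
The supremum here includes all output dimensions.

*An encoder with $q$ values.* Let $f_q(x)$ be the standard basis vector with index $\arg\max_{i\le q}x_i$. Let $\pi_q$ be the probability that the two views of a positive pair receive the same value. Then
$$\Gamma(f_q)=e^{-\beta}+(1-e^{-\beta})(\pi_q-\lambda/q)\ge\pi_q-\lambda/q.$$

As $p\to\infty$, the pairs $\sqrt p\,(x_i,x_i^+)$, $i\le q$, converge in law to independent copies of a standard Gaussian pair $(X,X')$ with correlation $\rho$. Choose $u$ with $\mathbb P(X>u)=1/(4q)$. The two maximizing indices agree whenever both entries of one pair exceed $u$ and no other entry does. By independence and the union bound,
$$\lim_{p\to\infty}\pi_q\ge\frac q2\,\mathbb P(X>u,X'>u).$$
Integrating the density over $[u,u+1]^2$ bounds the last probability below by $e^{-u^2/(1+\rho)-O(u)}$. Since $u^2\sim2\log q$, we conclude that, as $q\to\infty$,
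$$\lim_{p\to\infty}\pi_q\ge q^{-\vartheta-o(1)},\qquad\vartheta=\frac{1-\rho}{1+\rho}.$$

Take $q=\lceil\lambda^c\rceil$ with $c>1/(1-\vartheta)$. The term $\lambda/q$ is then of smaller order, and
$$\liminf_{p\to\infty}\Gamma(f_q)\ge\lambda^{-c\vartheta-o(1)}\quad\text{as }\lambda\to\infty,$$
uniformly in $\beta$. Finally,
$$\frac{\vartheta}{1-\vartheta}=\frac{1-\rho}{2\rho}<\frac{1-\rho}{\max(\kappa,\rho)}.$$
If $c$ is close enough to $1/(1-\vartheta)$, this lower bound exceeds (9) for all $\lambda\ge\lambda_0(\rho,\kappa)$. ∎

## Appendix E. Proof in Section 4.4

### E.1 A Lemma on Gegenbauer Polynomials

**Lemma 6.** *If $p\ge17$, $1/p<s<1$ and $j\ge4$, then*
$$P_j(-s)<\max\{P_2(-s),P_3(-s)\}.$$

*Proof.* By (S2), $|P_j(-s)|\le Q:=\mathbb E(s^2+(1-s^2)z_1^2)^2$. The moments $\mathbb Ez_1^2=1/(p-1)$ and $\mathbb Ez_1^4=3/(p^2-1)$ give
$$(p^2-1)Q=3+(2p-4)s^2+p(p-2)s^4.$$
Direct expansion verifies the factorizations
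$$(p^2-1)(P_2(-s)-Q)=(1-s^2)\big(p(p-2)s^2-(p+4)\big),$$
$$(p^2-1)(P_3(-s)-Q)=(ps-1)(1+s)\big(3-6s-(p-2)s^2\big).$$
The first expression is positive if $s^2>\frac{p+4}{p(p-2)}$. Otherwise,
$$3-6s-(p-2)s^2\ge\frac{2(p-2)}p-6\sqrt{\frac{p+4}{p(p-2)}}>0,$$
because $(p-2)^3>9p(p+4)$ for $p\ge17$. In that case the second expression is positive. ∎

### E.2 Proof of Theorem 4

*An identity for the loss.* Suppose that $\lambda>1-\tau_2$, and put $\ell=\lambda-1+\tau_1$. Then $\ell>\Delta_1$, so $1/p<s<1$. Define
$$\nu=\frac{\ell}{1+s},\qquad\gamma=1-\lambda+\nu.$$
Every polynomial $R$ of degree at most two satisfies
$$\mathbb E_+R(t)-\lambda\mathbb E_-R(t)=\gamma R(1)-\nu R(-s).\tag{10}$$
Indeed, for $R=1$, $R=1-t$ and $R=t^2-t$, this identity is the definition of $\gamma$, $\nu$ and $s$, respectively.

For $j\ge1$, put $g_j=\gamma-\tau_j-\nu P_j(-s)$. By (10), $g_1=g_2=0$. For an arbitrary encoder, let $F=ff^\top$ and
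$$R_f(t)=\mathbb E_t\phi^2=\sum_jW_j(F)P_j(t).$$
Then $R_f\ge0$ and $\sum_jW_j(F)=1$. Summing over $j$ gives
$$L_{\rm KCL}(f;\lambda)=-\gamma+\nu R_f(-s)+\sum_{j\ge3}g_jW_j(F).\tag{11}$$
The encoder $f_s$ has inner product $\phi_s=(s+t)/(1+s)$. By (10), every encoder listed in part (i) has loss $-\gamma$.

*The signs of the coefficients.* From $g_2=0$ we get
$$g_3=\Delta_2+\nu\big(P_2(s)+P_3(s)\big)=\Delta_2+\ell\,\frac{(p+2)s^2-2s-1}{p-1}.$$
Substituting $s=\frac1p+\frac{(p-1)\Delta_1}{p\ell}$ yields
$$g_3=\frac{p+2}{p^2}\Big(D+\frac{(p-1)\Delta_1^2}{\ell}-\ell\Big).$$
This expression is strictly decreasing in $\ell$, is positive at $\ell=\Delta_1$, and vanishes at $\lambda=\lambda_*$.

For $j\ge4$, Lemma 6 and $\tau_j\le\tau_3\le\tau_2$ give $g_j>\min(g_2,g_3)$. Hence $g_j>0$ for all $j\ge3$ when $\lambda<\lambda_*$. By (11), the minimum loss is then $-\gamma$.

*The case of equality.* Let $\lambda<\lambda_*$, and let $f$ be a minimizer. By (11), $R_f(-s)=0$, and $F$ agrees almost everywhere with a polynomial of degree at most two. By continuity, this polynomial is a rank-one projection everywhere. After changing $f$ on a null set, we may assume that it equals $ff^\top$ everywhere. The function $\phi^2=\operatorname{tr}(F(x)F(x'))$ is then continuous and nonnegative, so it vanishes whenever $t=-s$.

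Fix $x$, and let $x'$ run along a great circle through $x$. On this circle, $\phi^2$ and $\phi_s^2$ are nonnegative trigonometric polynomials of degree at most two. Both vanish to second order at the two points where $t=-s$, and both equal one at $x'=x$. Their difference has at least five zeros counted with multiplicity, so it is zero. Therefore $\phi^2=\phi_s^2$ everywhere.

Now compare the two triple products
$$\phi(x,x')\phi(x',x'')\phi(x'',x)=\operatorname{tr}\big(F(x)F(x')F(x'')\big)$$
and $\phi_s(x,x')\phi_s(x',x'')\phi_s(x'',x)$. They are real analytic on the connected manifold $(\mathbb S^{p-1})^3$. They have equal squares and both equal one on the diagonal, so they coincide.

Fix $x''$, and put $\epsilon(x)=\phi(x,x'')/\phi_s(x,x'')\in\{\pm1\}$, which is defined for almost every $x$. Equality of the triple products gives
$$\epsilon(x)\epsilon(x')\phi(x,x')=\phi_s(x,x').$$
Thus $\epsilon f$ and $f_s$ have the same Gram kernel. The values of $f_s$ span $\mathbb R^{p+1}$, so $\epsilon f=Uf_s$ for a linear isometry $U$. This proves (i).

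*Beyond the critical weight.* Let $\lambda>\lambda_*$, so that $g_3<0$. The encoder $(\sqrt{1-\theta}\,f_s,\sqrt\theta\,Y)$ uses $p(p+3)/2$ dimensions and has
$$R_f=\big((1-\theta)\phi_s+\theta P_2\big)^2.$$
As $\theta\to0$, both $R_f(-s)$ and $W_4(F)$ are $O(\theta^2)$, and all higher weights vanish. On the other hand,
$$W_3(F)=2\theta[\phi_sP_2]_3+O(\theta^2),$$
where $[\phi_sP_2]_3>0$ by (S1). By (11), the loss is below $-\gamma$ for small $\theta>0$. This proves (ii). ∎
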